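# Optimal Bounds for Linear Multi-Objective Planning with Approximate Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision support for multi-objective planning requires a convex coverage set (CCS), which offers a good policy for every linear weighting of the objectives. Approximate optimistic linear support turns an $\epsilon$-approximate single-objective solver into an $\epsilon$-CCS after finitely many calls, provided that policies are evaluated exactly. We remove this assumption and determine what doing so costs. Suppose that the number $d$ of objectives is fixed, values are nonnegative, evaluation errs by at most a known fraction $\tau$ of each objective's maximum, and $\epsilon+\tau$ is bounded away from 1. First, we give an algorithm that finds an $(\epsilon+\delta)$-CCS with $O((\delta^{-1/2}+\tau/\delta)^{d-1})$ solver calls. We prove a matching lower bound for black-box algorithms as $\delta\to0$. Evaluation error therefore does not limit the final accuracy, and an error of $\sqrt\delta$ costs only a constant factor. Second, for returns in $[0,1]^d$ and additive loss $\delta$, we show that $\Theta(\delta^{-(d+1)/2}\log(1/\delta))$ Monte-Carlo rollouts are necessary and sufficient to succeed with probability $2/3$ using the optimal order of solver calls.

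## 1 Introduction

A road authority that schedules maintenance must weigh its expenses against the delay it causes to traffic. It can rarely fix an exchange rate between the two before seeing what is achievable. Such problems are modelled as *multi-objective Markov decision processes* (MOMDPs). When preferences are linear, the planner's task is to supply a *convex coverage set* (CCS).

Roijers et al. (2014) proposed *approximate optimistic linear support* (AOLS) for MOMDPs that are too large to solve exactly. Their main theorem (their Theorem 2) says that, given an $\epsilon$-approximate single-objective solver, AOLS stops after finitely many calls with an $\epsilon$-CCS. The theorem gives no bound on the number of calls, and it needs the exact value vector of every returned policy. The authors point out that exact evaluation is itself expensive in large problems, and leave approximate evaluation as an open question.

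Substituting estimates for exact values does not settle this question well. With evaluation error $\tau$, AOLS can lose a further $\Omega(\tau)$ (Section 5.2), so an extra loss of $\delta$ would require evaluation to accuracy $O(\delta)$. Later adaptive methods also work with exact vectors (Helfrich, Ruzika, and Thielen 2023; Nemesch et al. 2025; 2026). A fixed grid of weights needs no evaluation, but uses at least of the order of $\delta^{-(d-1)}$ calls for $d$ objectives (Helfrich et al. 2022).

We propose *tilted slope covering* (TSC), which uses only the estimated slopes of the scalarised value functions. Assume fixed $d$, nonnegative values, a known $\tau$, and $\epsilon+\tau$ bounded away from 1. Our main result (Theorem 3) is that TSC finds an $(\epsilon+\delta)$-CCS with

$$O\left(\left(\frac1{\sqrt\delta}+\frac\tau\delta\right)^{d-1}\right)$$

solver calls. Here $\delta$ may be arbitrarily small compared with both $\epsilon$ and $\tau$, and both subroutines may err adversarially. The bound does not depend on the size of the MOMDP or the scale of its rewards. For small $\delta$, no algorithm that uses the subroutines as black boxes can improve it by more than a constant factor (Theorem 5). For solvers that return deterministic policies, an anytime version reaches a true $\epsilon$-CCS after finitely many calls, and for $\tau=0$ it recovers the AOLS guarantee in full (Corollary 1).

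We also consider evaluation by simulation, with returns in $[0,1]^d$ and additive loss $\delta$. TSC then needs $O(\delta^{-1}\log(1/\delta))$ rollouts per policy, although estimating even one value to accuracy $\delta$ takes of the order of $\delta^{-2}$. We prove that its total number of rollouts has optimal order among black-box algorithms that make the optimal order of calls (Theorems 4 and 6).

## 2 Background

We first fix notation for MOMDPs. We then recall AOLS and define approximate evaluation.

### 2.1 MOMDPs

We consider finite-horizon MOMDPs with finitely many states and actions and $d\ge2$ objectives. The *value* $\mathbf V^\pi\in\mathbb R^d$ of a policy $\pi$ is its expected return. A *weight* $\mathbf w$ is a probability vector in $\mathbb R^d$. For a set $S$ of policies, let

$$V^*(\mathbf w)=\max_\pi\mathbf w\cdot\mathbf V^\pi,\qquad V_S^*(\mathbf w)=\max_{\pi\in S}\mathbf w\cdot\mathbf V^\pi .$$

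The set $S$ is an *$\epsilon$-CCS* if $V_S^*(\mathbf w)\ge(1-\epsilon)V^*(\mathbf w)$ for all $\mathbf w$. This definition always refers to true values.

Put $m=d-1$ and $W=\{x\in\mathbb R^m:x\ge0,\ \sum_kx_k\le1\}$. We parametrise weights by $\mathbf w(x)=(x,1-\sum_kx_k)$. Then

$$\mathbf w(x)\cdot\mathbf V=V_d+x\cdot g(\mathbf V),\qquad g(\mathbf V)=(V_1-V_d,\dots,V_m-V_d).$$

We call $g(\mathbf V)$ the *slope* of $\mathbf V$. We write $|\cdot|$ for the Euclidean norm.

### 2.2 Approximate Optimistic Linear Support

**Definition 1.** *Given $\mathbf w$, an* $\epsilon$-approximate solver *returns a policy $\pi$ with $\mathbf w\cdot\mathbf V^\pi\ge\alpha V^*(\mathbf w)$, where $0\le\epsilon<1$ and $\alpha=1-\epsilon$.*

The function $V_S^*$ divides the weight simplex into polytopes on which it is affine. Their vertices are the *corner weights*. AOLS repeatedly calls the solver at a corner weight, evaluates the returned policy exactly, and updates $S$ and the corner weights.

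### 2.3 Approximate Policy Evaluation

**Definition 2.** *Suppose that all values are nonnegative and that $U_k=\max_\pi V_k^\pi>0$ for every $k$. Given $\pi$, a* $\tau$-approximate evaluator *returns $\hat{\mathbf V}$ with $|\hat V_k-V_k^\pi|\le\tau U_k$ for every $k$. If instead $\|\hat{\mathbf V}-\mathbf V^\pi\|_\infty\le\tau$, we say that the evaluator has* absolute error $\tau$.

Within these limits, both subroutines may answer arbitrarily. A *black-box algorithm* accesses the MOMDP only through them. Each solver call gives it a fresh handle to a policy, about which it learns only by evaluation, and it outputs a set of handles.

Throughout, $d$ and a margin $\kappa\in(0,1]$ are fixed. Implied constants depend only on these, unless stated otherwise.

## 3 Tilted Slope Covering

A policy returned at weight $x_i$ is already known to be good at $x_i$, without any evaluation. Its quality at another weight $x$ depends on its slope, and a slope error of $\tau$ contributes only $O(\tau|x-x_i|)$ there. TSC exploits this by reducing planning to a covering problem on pairs of weights and slopes.

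Let $Z=[-1,1]^m$ and $X=W\times Z$. For $p=(x,y)\in\mathbb R^m\times\mathbb R^m$, define the quadratic form $q(p)=x\cdot y$.

**Definition 3.** *In a* probe, *the algorithm chooses $x\in W$ and receives an arbitrary $y\in Z$. We identify the probe with the point $a=(x,y)$. A point $p\in X$ is* $\sigma$-covered *if $q(p-a)\le\sigma$ for some probe $a$ made so far.*

TSC is shown in Algorithm 1, for values in $[0,1]^d$. It runs the procedure `cover`, which probes until all of $X$ is $\sigma$-covered. Each probe is answered by one solver call (line 3) and one evaluation (line 4). The answer is the estimated slope, *tilted* by $cx$ and rescaled into $Z$ (line 5). The tilt will absorb the evaluation error.

**Algorithm 1:** `TSC`$(\delta,\tau)$

```
1  c ← 1 + 2mτ²/δ;  σ ← δ/(2+2c);  S ← ∅
2  run cover(σ), answering each probe at x as follows:
3      π ← solveMDP(w(x));  S ← S ∪ {π}
4      V̂ ← evaluatePolicy(π), clipped to [0,1]^d
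5      answer y = (g(V̂) + c·x)/(1+c)
6  return S and the list of probes
```

The procedure `cover` (Algorithm 2) works in *phases* $\eta=1,\frac12,\frac14,\dots$. A phase starts with $X$ being $8\eta^2$-covered. It uses the grid $G_\eta$ of points of $X$ whose coordinates are multiples of $\eta^2/(2d)$.

A *survivor* is a point of $G_\eta$ that is not yet $\eta^2$-covered. A *cell* is a nonempty set $C\subseteq G_\eta$ with $q(b-b')\le\eta^2/2$ for all $b,b'\in\operatorname{conv}C$. Each *round* applies a few cutting-plane steps to every cell (line 6) and then regroups the remaining survivors into fewer cells (line 8). This regrouping avoids a logarithmic factor in the number of probes.

**Algorithm 2:** `cover`$(\sigma)$

```
1  probe once, anywhere;  η ← 1
2  while 8η² > σ do                                // phase
3      partition the survivors in G_η into cells   // Lemma 4(a)
4      T ← 9m
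5      loop                                        // round
6          cut every cell with parameter T         // Lemma 3
7          if no survivor remains then exit loop
8          partition the survivors into new cells  // Lemma 4(b)
9          T ← T²
10     η ← η/2
```

### 3.1 Number of Probes

Lemmas 1–4 concern a single phase, and in them we divide all coordinates by $\eta$. Thus $X\subseteq[-L,L]^{2m}$ with $L=1/\eta$, and every point of $X$ is 8-covered. A survivor $p$ has $q(p-a)>1$ for every probe $a$, and the bound defining a cell is $1/2$. We write $p=(x,y)$, $p'=(x',y')$ and $s(p)=x+y$.

**Lemma 1.** *Any two survivors satisfy*

$$-28\le q(p-p')\le\tfrac14|s(p)-s(p')|^2,\qquad|p-p'|^2\le|s(p)-s(p')|^2+56 .$$

*Proof.* The midpoint $\bar p$ of $p$ and $p'$ lies in $X$, so $q(\bar p-a)\le8$ for some probe $a$. Hence

$$2<q(p-a)+q(p'-a)=2q(\bar p-a)+\tfrac12q(p-p')\le16+\tfrac12q(p-p').$$

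This gives the first inequality. The others follow by applying the identities $4\,x\cdot y=|x+y|^2-|x-y|^2$ and $|x|^2+|y|^2=|x+y|^2-2\,x\cdot y$ to $p-p'$. □

**Lemma 2.** *A set $A$ of survivors with $q(p-p')\le63$ for all $p,p'\in A$ can be partitioned into $O(1)$ cells.*

*Proof.* By Lemma 1, $|q(p-p')|\le63$ on $A$. Fix $p_0\in A$. Among the bases of the span of $A-p_0$ that are contained in $A-p_0$, choose one, $v_1,\dots,v_r$, of maximal absolute determinant. By Cramer's rule, every point of $A-p_0$ has coordinates in $[-1,1]^r$.

The symmetric bilinear form of $q$ has entries $\frac12(q(v_i)+q(v_j)-q(v_i-v_j))$ in this basis, each of absolute value below 95. Divide $[-1,1]^r$ into cubes of side $1/(28m)$. Since $r\le2m$, the difference of two points in one cube has $q\le95r^2/(28m)^2<1/2$. The cubes are convex, so they partition $A$ into cells. □

Call a survivor $p$ *$T$-exposed* if there is a unit vector $u(p)\in\mathbb R^m$ such that

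$$(x'-x)\cdot u(p)\le1/T\quad\text{for every survivor }p'\text{ with }|p'-p|\le T.$$

Further probes only remove survivors, so they preserve this property.

**Lemma 3.** *Let $T\ge9m$ and let $C$ be a cell of diameter at most $T$. With $O(\log T)$ probes we can ensure the following: if $p\in C$ is still a survivor, then $p$ is $T$-exposed and $T\le L$.*

*Proof.* Let $\gamma=1/(5T^4)$, and let $k=O(\log T)$ be the least integer with $(1-1/e)^k<\gamma^m$. Let $K_0$ be the projection of $\operatorname{conv}C$ onto the $x$-coordinates. Volumes and centroids are taken in the affine hull of $K_0$.

For $i=1,\dots,k$, probe at the centroid $x_i$ of $K_{i-1}$. Choose $b_i\in\operatorname{conv}C$ with $x$-part $x_i$, and write the probe as $a_i=b_i+(0,\nu_i)$. For every point $p'$,

$$q(p'-a_i)=q(p'-b_i)-(x'-x_i)\cdot\nu_i.\tag{1}$$

If $(x'-x_i)\cdot\nu_i$ vanishes for all $x'\in K_0$, then by (1) no point of $C$ survives, and we stop. Otherwise, set

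$$K_i=\{x'\in K_{i-1}:(x'-x_i)\cdot\nu_i\le0\}.$$

Grünbaum (1960) proved that each side of a hyperplane through the centroid of a convex body holds at least a fraction $1/e$ of its volume. Hence $\operatorname{vol}K_k<\gamma^m\operatorname{vol}K_0$.

Suppose that $p\in C$ survives. By (1), $(x_i-x)\cdot\nu_i>1/2$ for every $i$. The set $x+\gamma(K_0-x)\subseteq K_0$ has volume at least $\gamma^m\operatorname{vol}K_0$. It therefore contains a point $x''$ with $(x''-x_i)\cdot\nu_i>0$ for some $i$. For this $i$,

$$\tfrac12<(x_i-x)\cdot\nu_i<(x''-x)\cdot\nu_i\le\gamma T|\nu_i|.$$

So $|\nu_i|>1/(2\gamma T)=5T^3/2$. As $|\nu_i|\le2\sqrt m\,L$, we obtain $T\le L$.

The unit vector $u=\nu_i/|\nu_i|$ satisfies $(x_i-x)\cdot u\le\gamma T$. Let $p'$ be a survivor with $|p'-p|\le T$. Then $|p'-b_i|\le2T$, so $q(p'-b_i)\le2T^2$. By (1), $(x'-x_i)\cdot u\le2T^2/|\nu_i|\le4\gamma T^3$. Adding the two bounds gives $(x'-x)\cdot u\le5\gamma T^3=1/T$. □

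The next lemma shows that exposed survivors fit into fewer cells than arbitrary survivors do.

**Lemma 4.** *(a) The survivors can be partitioned into $O(L^m)$ cells of diameter at most 8.*

*(b) If $9m\le T\le L$ and every survivor is $T$-exposed, they can be partitioned into $O(L^mT^{-1/3})$ cells of diameter at most $T$.*

*Proof.* (a) Divide the range $[-2L,2L]^m$ of $s$ into $O(L^m)$ cubes of diameter at most 1. By Lemma 1, survivors mapped into the same cube satisfy $|p-p'|^2\le57$ and $q(p-p')\le1/4$. Now apply Lemma 2.

(b) Put $\rho=T^{1/3}$. We subdivide three times.

First, divide the range of $s$ into $O((L/T)^m)$ cubes of diameter at most $T/2$. This partitions the survivors into *blocks*. By Lemma 1, each block has squared diameter at most $T^2/4+56\le T^2$.

Second, define $t(p)=x+y+Tu(p)$. The image of a block under $t$ has diameter at most $5T/2$. Split each block into $O((T/\rho)^m)$ *groups* whose images have diameter at most $\rho$. For $p,p'$ in one group, write $\Delta x=x-x'$ and $\Delta t=t(p)-t(p')$. Then

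$$\Delta x\cdot\Delta t-|\Delta x|^2=q(p-p')+T(x-x')\cdot u(p)+T(x'-x)\cdot u(p').\tag{2}$$

By Lemma 1 and exposure, the three terms on the right are at least $-28$, $-1$ and $-1$. The left side is at most $\rho|\Delta x|-|\Delta x|^2\le\rho^2/4$. The last term therefore lies between $-1$ and $\rho^2/4+29$, which gives

$$|\Delta x\cdot u(p')|\le30\rho^2/T=30/\rho.$$

Fix a point $p_0$ of the group and let $u_0=u(p_0)$. Applying this bound with $p'=p_0$ shows that any two points of the group satisfy $|\Delta x\cdot u_0|\le60/\rho$.

Third, split each group into $O(\rho^{m-1})$ *parts*, on each of which the projection of $t$ orthogonal to $u_0$ has diameter at most 1. Within a part,

$$\Delta x\cdot\Delta t\le(60/\rho)\rho+|\Delta x|.$$

The left side of (2) is then at most $60+1/4$, so $q(p-p')\le63$. Lemma 2 divides each part into $O(1)$ cells.

The total number of cells is $O\big((L/T)^m(T/\rho)^m\rho^{m-1}\big)=O(L^m/\rho)$. □

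We now return to the original coordinates.

**Theorem 1.** *For $0<\sigma\le1$ and arbitrary answers in $Z$, Algorithm 2 makes $O(\sigma^{-m/2})$ probes and $\sigma$-covers $X$.*

*Proof.* Two points of $X$ satisfy $\|x-x'\|_1\le2$ and $\|y-y'\|_\infty\le2$. The first probe therefore 4-covers $X$, and the first phase can start.

Round $j=0,1,\dots$ of a phase uses $T_j=(9m)^{2^j}$, and its cells have diameter at most $T_j$. If survivors remain after cutting, Lemma 3 supplies the hypotheses of Lemma 4(b). It also shows that none remain once $T_j>L$. The phase thus ends after

$$O(L^m)\Big(\log T_0+\sum_{j\ge1}T_{j-1}^{-1/3}\log T_j\Big)=O(\eta^{-m})$$

probes, with all of $G_\eta$ being $\eta^2$-covered.

Rounding the coordinates of any $p\in X$ towards zero gives a point $p'\in G_\eta$. For every probe $a$,

$$|q(p-a)-q(p'-a)|\le2\|x-x'\|_1+2\|y-y'\|_\infty\le\eta^2.$$

So $X$ is covered at level $2\eta^2=8(\eta/2)^2$, as the next phase requires. On exit, $X$ is $\sigma$-covered. Every executed phase has $\eta^2>\sigma/8$, and summing the geometric series gives the bound. □

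Between probes, the algorithm handles polynomially many points and polytopes in dimension at most $2m$. For fixed $d$, this takes a number of real-number operations polynomial in $1/\sigma$.

### 3.2 Correctness

We first establish the additive guarantee

$$V_S^*(\mathbf w)\ge(1-\epsilon)V^*(\mathbf w)-\delta\quad\text{for all }\mathbf w.\tag{3}$$

When $\tau$ is much larger than $\delta$, the estimates are too coarse to identify the best member of $S$. We therefore also provide a rule for the selection phase.

**Theorem 2.** *Let all values lie in $[0,1]^d$, let the solver be $\epsilon$-approximate, and let the evaluator have absolute error $\tau$. For $0<\delta\le1$, TSC makes $O((\delta^{-1/2}+\tau/\delta)^m)$ calls to each subroutine and returns a set $S$ satisfying (3).*

*Moreover, for any $\mathbf w$, a linear program built from the probes yields a mixture of policies in $S$ with true scalarised value at least $(1-\epsilon)V^*(\mathbf w)-\delta$. This needs no further calls.*

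*Proof.* All answers lie in $Z$, and $1/\sigma=4/\delta+4m\tau^2/\delta^2$. Theorem 1 gives the number of calls.

Let $a_i=(x_i,y_i)$ be the probes, with true values $\mathbf V_i$ and clipped estimates $\hat{\mathbf V}_i$. Fix $x\in W$, and let $\mathbf Y$ be $\alpha$ times a value vector that is optimal at $\mathbf w(x)$. The solver guarantees

$$\mathbf w(x_i)\cdot\mathbf V_i\ge\alpha V^*(\mathbf w(x_i))\ge\mathbf w(x_i)\cdot\mathbf Y .$$

Put $p=\big(x,(g(\mathbf Y)+cx)/(1+c)\big)\in X$. Since $|g(\hat{\mathbf V}_i)-g(\mathbf V_i)|\le2\tau\sqrt m$, we have for every $i$

$$\begin{aligned}
\mathbf w(x)\cdot(\mathbf Y-\mathbf V_i)&\le(x-x_i)\cdot\big(g(\mathbf Y)-g(\mathbf V_i)\big)\\
&\le(x-x_i)\cdot\big(g(\mathbf Y)-g(\hat{\mathbf V}_i)\big)+2\tau\sqrt m\,|x-x_i|\\
&=(1+c)\,q(p-a_i)-c|x-x_i|^2+2\tau\sqrt m\,|x-x_i|\\
&\le(1+c)\,q(p-a_i)+m\tau^2/c .
\end{aligned}\tag{4}$$

Some $i$ has $q(p-a_i)\le\sigma$. As $(1+c)\sigma=\delta/2$ and $m\tau^2/c\le\delta/2$, this proves (3).

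For the selection rule, choose a probability vector $\lambda$ that minimises

$$\max_{y\in Z}\sum_i\lambda_i\,q\big((x,y)-a_i\big)=\Big\|\sum_i\lambda_i(x-x_i)\Big\|_1-\sum_i\lambda_i(x-x_i)\cdot y_i .$$

This is a linear program. The sum on the left is affine in $\lambda$ and in $y$ separately. By the minimax theorem, the optimum equals $\max_{y\in Z}\min_iq((x,y)-a_i)\le\sigma$. Averaging (4) with weights $\lambda_i$ completes the proof. □

Rescaling the objectives gives our main result.

**Theorem 3.** *Let all values be nonnegative, with every $U_k>0$. Let the solver be $\epsilon$-approximate and the evaluator $\tau$-approximate, where $\epsilon+\tau\le1-\kappa$ and $\tau,\kappa$ are known. For every $0<\delta\le1$, TSC applied to rescaled objectives produces an $(\epsilon+\delta)$-CCS using*

$$O\big((\delta^{-1/2}+\tau/\delta)^{d-1}\big)$$

*calls to each subroutine. The selection rule of Theorem 2 attains the same guarantee.*

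*Proof.* For each $k$, call the solver at the $k$-th unit weight and evaluate the returned policy. The $k$-th component $\hat U_k$ of the estimate satisfies

$$\kappa U_k\le(1-\epsilon-\tau)U_k\le\hat U_k\le2U_k.$$

Divide objective $k$ by $\hat U_k/\kappa$. A weight $\mathbf w$ of the rescaled problem corresponds to the original weight proportional to $(w_k/\hat U_k)_k$. This correspondence is a bijection and preserves approximation ratios.

After rescaling, values lie in $[0,1]^d$, the absolute error is at most $\tau$, and every objective has maximum at least $\kappa/2$. By nonnegativity, $V^*(\mathbf w)\ge\kappa/(2d)$ for every $\mathbf w$. Apply Theorem 2 with $\delta\kappa/(2d)$ in place of $\delta$. □

TSC never uses $\epsilon$, so it also applies to solvers whose exact quality is unknown.

The proof of Theorem 2 also works for a solver with additive error $\epsilon$. Take $\mathbf Y$ to be the optimal vector minus $\epsilon$ in each component; the conclusion is $V_S^*\ge V^*-\epsilon-\delta$. After shifting and scaling, this version covers values of either sign in a known range.

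### 3.3 Anytime Approximations

To obtain an anytime method, run the algorithm of Theorem 3 for $\delta=1,\frac12,\frac14,\dots$ and keep all policies in $S$.

**Corollary 1.** *Under the assumptions of Theorem 3:*

*(a) After $n\ge1$ solver calls, $S$ is an $\big(\epsilon+O(n^{-2/m}+\tau n^{-1/m})\big)$-CCS.*

*(b) If the solver returns deterministic policies, $S$ is an $\epsilon$-CCS after finitely many calls.*

*(c) If in addition $\tau=0$, the method can be made to terminate with an $\epsilon$-CCS while retaining (a).*

*Proof.* (a) Halving $\delta$ multiplies $\delta^{-1/2}+\tau/\delta$ by a factor between $\sqrt2$ and 2. If the last completed run had parameter $\delta$, then $n=O((\delta^{-1/2}+\tau/\delta)^m)$. Hence $\delta=O(n^{-2/m}+\tau n^{-1/m})$. If no run is complete, then $n=O(1)$ and the claim follows from nonnegativity.

(b) There are finitely many deterministic policies, so $V_S^*$ eventually stops changing. From then on, $S$ is an $(\epsilon+\delta)$-CCS for every $\delta>0$.

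(c) We add the corner-weight test that underlies AOLS. Spend every second call on a corner weight of $V_S^*$ that has not been solved yet, and stop when there is none. This happens after finitely many calls, because $V_S^*$ stabilises. At that point $V_S^*\ge\alpha V^*$ at all corner weights. Since $V^*$ is convex, the inequality extends to each polytope on which $V_S^*$ is affine. □

## 4 Evaluation by Rollouts

In large problems, the natural evaluator is simulation. A *rollout* of a policy is an independent sample of its return vector. Since Theorem 2 tolerates $\tau=\sqrt\delta$ at a constant-factor cost, few rollouts are needed.

**Theorem 4.** *Let all returns lie in $[0,1]^d$, let the solver be $\epsilon$-approximate, and let $0<\delta,\beta\le1/2$. With $O(\delta^{-m/2})$ solver calls and*

$$O\Big(\delta^{-(d+1)/2}\log\frac1{\delta\beta}\Big)$$

*rollouts, TSC achieves (3) and the selection guarantee of Theorem 2 with probability at least $1-\beta$, simultaneously for all weights.*

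*Proof.* Run TSC with $\tau=\sqrt\delta$. Theorem 1 bounds the number of calls by some $n=O(\delta^{-m/2})$, whatever the estimates are. Evaluate each policy by averaging $\lceil\ln(2dn/\beta)/(2\delta)\rceil$ fresh rollouts. By Hoeffding's inequality, conditionally on the past, each component errs by more than $\tau$ with probability at most $\beta/(dn)$. A union bound and Theorem 2 finish the proof. □

## 5 Lower Bounds

In this section we show that Theorems 3 and 4 are tight. The lower bounds allow randomised algorithms that know $\epsilon$ and $\tau$.

### 5.1 Hard Instances

We identify a value vector $\mathbf V$ with the affine function $x\mapsto\mathbf w(x)\cdot\mathbf V$ on $W$. The components of $\mathbf V$ are the values of this function at the vertices. Let $\alpha\ge\kappa$ and put $\delta'=\delta/\kappa$.

A finite family $\mathcal F$ of affine functions $W\to[0,1]$ defines an MOMDP with a single decision. For each $\ell\in\mathcal F$ there are two actions, with values $\ell$ and $\alpha\ell$. The components of the return are independent Bernoulli variables with the required means. At $x$, the solver returns $\alpha\ell$ for an $\ell$ that maximises $\ell(x)$, breaking ties by a fixed order of indices. This solver is $\epsilon$-approximate.

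Call $\ell$ *essential* if at some point it exceeds every other member of $\mathcal F$ by at least $2\delta'$. An output that lacks $\alpha\ell$ has $V_S^*\le\alpha V^*-2\delta$ at that point. It violates (3) and, because $V^*\le1$, it is not an $(\epsilon+\delta)$-CCS.

We will use a paraboloid and its tangents:

$$f(x)=\tfrac12+\tfrac18|x|^2,\qquad\ell_\zeta(x)=f(x)-\tfrac18|x-\zeta|^2\quad(\zeta\in W).$$

Each $\ell_\zeta$ is affine with values in $[1/4,5/8]$, and $|\ell_\zeta-\ell_{\zeta'}|\le|\zeta-\zeta'|/2$ on $W$.

The Kullback–Leibler divergence between Bernoulli distributions with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. So rollouts of actions with values $\mathbf V,\mathbf V'\in[\kappa/8,3/4]^d$ have divergence $O(\|\mathbf V-\mathbf V'\|_\infty^2)$.

### 5.2 Solver Calls

**Theorem 5.** *Let $\epsilon,\tau\ge0$ with $\epsilon+\tau\le1-\kappa$, and let $\delta$ be sufficiently small in terms of $d$ and $\kappa$. Suppose that a black-box algorithm returns an $(\epsilon+\delta)$-CCS with probability at least $2/3$ whenever the assumptions of Theorem 3 hold. Then it makes $\Omega((\delta^{-1/2}+\tau/\delta)^{d-1})$ solver calls in the worst case.*

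*Proof.* Choose $\Omega(\delta^{-m/2})$ points $\zeta\in W$ at pairwise distance at least $4\sqrt{\delta'}$. In the family of their tangents, every member is essential and needs its own call. This proves the theorem for $\tau\le\sqrt\delta$.

Now let $\tau>\sqrt\delta$, so that $2\delta'\le\tau/4$ for small $\delta$. Draw $\xi$ uniformly from $W$. Let $\mathcal F$ consist of the constant $\frac12+2\delta'$ and the $2m$ functions

$$\tfrac12\pm\tfrac\tau4(x_k-\xi_k),\qquad k=1,\dots,m.$$

All members lie within $\tau/4$ of $1/2$, and $U_k\ge1/2$. The evaluator may therefore answer $(\alpha/2,\dots,\alpha/2)$ for every returned policy. The weights chosen by the algorithm are then independent of $\xi$.

The constant is essential at $\xi$, but it is chosen by the solver only when $\|x-\xi\|_\infty\le8\delta'/\tau$. With $n$ calls, this happens with probability $O(n(\delta/\tau)^m)$. Hence $n=\Omega((\tau/\delta)^m)$. □

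The second family also shows how AOLS fails when it is given estimates. Take $\xi$ to be the barycentre of $W$ and $\delta'=\tau/(16d)$. AOLS sees a single value vector, so its only corner weights are the vertices of $W$. The constant is not chosen at any vertex, and AOLS loses $\Omega(\tau)$ beyond the solver's own error.

### 5.3 Rollouts

With $O(\delta^{-m})$ calls, no rollouts are needed: apply Theorem 2 with $\tau=1$ and all estimates equal to zero. Part (a) below matches Theorem 4. Part (b) shows that, for an inexact solver and $d\ge3$, extra calls save at most logarithmic factors in rollouts until their number reaches the order $\delta^{-m}$.

**Theorem 6.** *Let $\epsilon\le1-\kappa$. Consider a black-box algorithm that evaluates only by rollouts and uses at most $n$ solver calls and $M$ rollouts. Suppose that it achieves (3) with probability at least $2/3$ for every MOMDP with returns in $[0,1]^d$ and every $\epsilon$-approximate solver. For sufficiently small $\delta$:*

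*(a) If $n\le A\delta^{-m/2}$ for a constant $A$, then $M=\Omega(\delta^{-(d+1)/2}\log(1/\delta))$.*

*(b) If $\epsilon>0$ and $n\le c_0\delta^{-m}$ for a suitable constant $c_0>0$, then $M=\Omega(\delta^{-(d+1)/2})$ for $d\ge4$, and $M=\Omega(\delta^{-2}/\log(1/\delta))$ for $d=3$.*

*The constants and the threshold for $\delta$ may also depend on $A$ in (a) and on $\epsilon$ in (b).*

*Proof of (a).* We hide one essential function in each of many regions, independently.

Let $r=\theta\sqrt\delta$ for a large constant $\theta$. Choose $J=\Theta(r^{-m})$ disjoint balls $B_j\subseteq W$ of radius $3r$. Within distance $r$ of the centre of $B_j$, choose a set $\Xi_j$ of $H=\Theta(\theta^{2m})$ *candidates*, so that all $JH$ candidates are more than $32\delta'/r$ apart in the maximum norm. Since $JH=\Theta(\theta^m\delta^{-m/2})$, we can fix $\theta$ so that $JH\ge4n$, $H\ge2$ and $2\delta'\le r^2/8$.

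Draw $\xi_j\in\Xi_j$ uniformly and independently. Let $\Gamma\subseteq W$ be a fixed finite set such that every point of $W$ is within distance $r$ of it. The family $\mathcal F$ contains $\ell_\zeta$ for all $\zeta\in\Gamma$ and, for each $j$, the functions

$$\ell_{\xi_j}+2\delta'\qquad\text{and}\qquad\ell_{\xi_j}\pm\tfrac r8(x_k-\xi_{j,k}),\quad k=1,\dots,m.\tag{5}$$

For small $\delta$, all members take values in $[1/8,3/4]$.

The tangents from $\Gamma$ ensure $V^*\ge f-r^2/8$. At distance $t$ from $\xi_j$, each function in (5) is at most $f-(t^2-r\max\{t,r\})/8$. This is below $f-r^2/8$ when $t\ge2r$. Three facts follow.

1. The solver's answer at $x\in B_j$ depends only on $x$ and $\xi_j$. Outside the balls it depends only on $x$.
2. Every answer at $x$ is built from a tangent at a point within $2r$ of $x$, so it is uniformly within $2r$ of $\alpha\ell_x$. Changing $\xi_j$ therefore changes the distribution of a rollout by divergence $O(r^2)$.
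3. The function $\ell_{\xi_j}+2\delta'$ is essential, and it is chosen only if $\|x-\xi_j\|_\infty\le16\delta'/r$.

Say that a call *hits* a candidate if it is within $16\delta'/r$ of it in the maximum norm. Each call hits at most one candidate, and success requires hitting every $\xi_j$.

Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over the random instance and the rollouts. By fact 1, the likelihood of the transcript is proportional to a product $\prod_j\Lambda_j(\xi_j)$. Here $\Lambda_j$ accounts for the $M_j$ rollouts of policies obtained in $B_j$. Given the transcript, the $\xi_j$ are thus independent, with posteriors $\mu_j\propto\Lambda_j$. For each fixed $\xi\in\Xi_j$,

$$\mathbb E[-\ln\mu_j(\xi)]=\mathbb E[-\ln\mu_j(\xi_j)]+\mathbb E\ln\frac{\Lambda_j(\xi_j)}{\Lambda_j(\xi)}\le\ln H+O(r^2)\,\mathbb EM_j .$$

The first term is a conditional entropy. The second is bounded by the chain rule and fact 2.

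Let $D_j=-\sum_{\xi\in\Xi_j}\ln\mu_j(\xi)\ge0$. Summing the last bound gives $\mathbb E\sum_jD_j\le JD/4$ for some

$$D=4H\big(\ln H+O(r^2M/J)\big).$$

By Markov's inequality, $\sum_jD_j\le JD/2$ with probability at least $1/2$. In that event, at least $J/2$ indices have $D_j\le D$. At most $n/H\le J/4$ indices have all their candidates hit. So at least $J/4$ indices have a candidate that was not hit and has posterior probability at least $e^{-D}$.

By independence, the conditional probability of success is then at most $\exp(-Je^{-D}/4)$. Consequently

$$\tfrac23\le\tfrac12+\tfrac12\exp(-Je^{-D}/4),$$

which gives $D\ge\ln J-O(1)$. Since $H$ is constant, $M=\Omega(Jr^{-2}\ln J)=\Omega(\delta^{-m/2-1}\log(1/\delta))$. □

*Proof of (b).* Here we fix the MOMDP and vary the solver. Take one action, with Bernoulli returns, for each affine $\ell\le f$ on $W$ whose vertex values are nonnegative multiples of $\delta^2$. Rounding the vertex values of the tangents down shows that $f-\delta^2\le V^*\le f$.

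The *reference solver* answers $x$ with $\alpha\ell_x$, with vertex values rounded up. Let $t_0=32\delta/(\epsilon\kappa)$ and $t_1=4\sqrt{\delta/\alpha}$. For $\xi\in W$, *solver $\xi$* does the same, except when $t=|x-\xi|$ lies in $[t_0,t_1]$. In that case it adds, before rounding, the function

$$x'\mapsto2\delta\,(x-\xi)\cdot(x'-x)/t^2 .$$

This function vanishes at $x$ and equals $-2\delta$ at $\xi$. Its absolute value on $W$ is at most $3\delta/t\le\epsilon\kappa/10$. For small $\delta$, every answer thus lies between $\kappa/8$ and $f$, and is at least $\alpha f(x)$ at $x$. All these solvers therefore return actions of the MOMDP and are $\epsilon$-approximate.

Whenever $t\ge t_0$, the answer of solver $\xi$ has value at most

$$\alpha f(\xi)-2\delta+\delta^2<\alpha V^*(\mathbf w(\xi))-\delta$$

at $\xi$. So success against solver $\xi$ requires a call within $t_0$ of $\xi$.

Let $P_0$ and $P_\xi$ be the distributions of the transcript under the reference solver and solver $\xi$, and let $\xi$ be uniform in $W$. Under $P_\xi$, such a call occurs with probability at least $2/3$. Under $P_0$, it occurs with average probability $O(nt_0^m)$, which is at most $1/6$ for small $c_0$. The average total variation distance is thus at least $1/2$. Pinsker's and Jensen's inequalities give $\mathbb E_\xi\,\mathrm{KL}(P_0\|P_\xi)\ge1/2$.

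A rollout of a policy obtained at distance $t$ from $\xi$ contributes divergence $O(\delta^2/t^2)$ if $t\in[t_0,t_1]$, and zero otherwise. Since $P_0$ does not depend on $\xi$, the chain rule and polar coordinates give

$$\tfrac12\le O\Big(M\delta^2\int_{t_0}^{t_1}t^{m-3}\,dt\Big).$$

The integral is $O(\delta^{m/2-1})$ for $m\ge3$ and $O(\log(1/\delta))$ for $m=2$. □

## 6 Related Work

The closest work is AOLS (Roijers et al. 2014), whose modular design and corner-weight test we retain. Alegre et al. (2023) prioritise corner weights by generalised policy improvement and prove guarantees of the same finite-convergence type.

In combinatorial optimisation, Diakonikolas and Yannakakis (2008) related approximate convex Pareto sets to approximate weighted-sum solvers. Helfrich et al. (2022) use a fixed grid to come within a factor $1+\delta$ of any solver's guarantee. Helfrich, Ruzika, and Thielen (2023) and Nemesch et al. (2025; 2026) do so adaptively in polynomial time, using exact objective vectors. These papers also treat multiplicative guarantees for minimisation, which we do not. Fixed grids and exact adaptive methods correspond to the two ends, constant $\tau$ and $\tau=0$, of the range that Theorems 3 and 5 settle.

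The exponent $(d-1)/2$ is classical in the approximation of convex bodies (Dudley 1974; Bronshtein and Ivanov 1975), as is the packing argument in the first half of Theorem 5. Convergence rates of adaptive schemes are studied by Rote (1992) and Kamenev (2008), and by Kamenev and Pospelov (2012) for vertices inside the body. Our contribution is to attain this exponent when every value is known only to accuracy $\sqrt\delta$, and to determine the cost of coarser evaluation and of rollouts.

Several of our tools are borrowed. The coordinate $x+y$ is the parametrisation of Minty (1962), and it plays a similar role in Dudley's construction. The covering condition is a lower bound on the function of Fitzpatrick (1988), and the midpoint argument in Lemma 1 is standard in that theory. Lemma 2 uses the classical maximal-determinant basis. Lemma 3 uses the centre-of-gravity method (Levin 1965; Newman 1965) with its usual volume argument.

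The selection rule is akin to accuracy certificates (Nemirovski, Onn, and Rothblum 2010) and to expected variational inequalities (Zhang et al. 2025). Absorbing a gradient error into a quadratic term is a familiar device in inexact first-order optimisation (Devolder, Glineur, and Nesterov 2014). Theorem 6 relies on standard change-of-measure arguments. We know of no earlier version of the regrouping in Lemma 4(b).

Wang (2026) gives near-minimax sample bounds for learning tabular MOMDPs from a generative model. Those bounds include the cost of finding policies and grow with the number of states and actions. Ours count only the evaluation effort around a given solver, so the two are not comparable.

## 7 Conclusions and Future Work

The guarantee of an approximate single-objective solver can be carried over to all weights without exact policy evaluation. For fixed $d$, nonnegative values and $\epsilon+\tau$ bounded away from 1, a small extra loss $\delta$ costs $\Theta((\delta^{-1/2}+\tau/\delta)^{d-1})$ black-box calls. For returns in $[0,1]^d$ and additive loss, attaining the optimal order of calls costs $\Theta(\delta^{-(d+1)/2}\log(1/\delta))$ rollouts.

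These results concern the quality of the returned policies. The value estimates shown to a decision maker remain only $\tau$-accurate. Our constants grow quickly with $d$, and we have not tested TSC empirically. It would be useful to know whether a simple corner-weight rule on tilted slopes attains the same bounds, and how much a prior over the weights can reduce them.
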